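# A Short Analysis of Regularized Least Squares for the Functional Linear Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tong and Ng obtained the learning rate of regularized least squares for functional linear regression from a boundedness condition and a bound on the effective dimension. We give a short proof of their theorem under the same assumptions. It consists of squaring the normal equation, computing the variance of a sample mean, and summing over an eigenbasis. It needs no concentration inequality, operator inequality or leave-one-out argument. The confidence factor $\delta^{-2}(\log\frac4\delta)^4$ improves to $\delta^{-1}$, with a constant that is no larger.

**Key words:** Functional linear regression, Regularized least squares, Effective dimension, Normal equation, Learning rate

**AMS classification:** 62J05, 62J07, 62R10

## 1 Introduction

Many regression problems ask for the prediction of a number from an observed curve. The basic model for such data, which goes back to Ramsay and Dalzell [9], is

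$$Y=\int_{\mathbb I}X(t)\beta_0(t)\,dt+\epsilon. \tag{1}$$

Here $\mathbb I\subset\mathbb R$ is a compact domain and $X$ is a random element of $\mathcal L^2=L^2(\mathbb I)$ with $\mathbb E\|X\|^2<\infty$. The noise $\epsilon$ is independent of $X$ and has mean zero and variance $\sigma^2<\infty$. As in [10], the intercept is taken to be zero. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L^2$.

Following [2, 11], suppose that the slope $\beta_0$ belongs to the reproducing kernel Hilbert space $\mathcal H_K$ of a continuous, symmetric, nonnegative definite kernel $K$. Given independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$ and a parameter $\lambda>0$, the regularized least squares estimator is

$$\beta_{n,\lambda}=\arg\min_{\beta\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n\big(Y_i-\langle\beta,X_i\rangle\big)^2+\lambda\|\beta\|_K^2\Big\}. \tag{2}$$

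The risk of a predictor $\eta$ is $\mathcal E(\eta)=\mathbb E^*[Y^*-\eta(X^*)]^2$, where $\mathbb E^*$ averages over a new observation $(X^*,Y^*)$ only. For $\eta_{n,\lambda}=\langle\beta_{n,\lambda},\cdot\rangle$ and $\eta_0=\langle\beta_0,\cdot\rangle$, the excess risk is

$$\mathcal E(\eta_{n,\lambda})-\mathcal E(\eta_0)=\mathbb E^*\langle\beta_{n,\lambda}-\beta_0,X^*\rangle^2 .$$

Let $L_K$ and $L_C$ be the integral operators on $\mathcal L^2$ with kernels $K(s,t)$ and $C(s,t)=\mathbb E[X(s)X(t)]$, and put $T=L_K^{1/2}L_CL_K^{1/2}$. Tong and Ng [10] assume that

$$\|L_K^{1/2}X\|\le\kappa\quad\text{almost surely}, \tag{3}$$

and that the effective dimension [3, 12] satisfies

$$D(\lambda):=\operatorname{Tr}\big((T+\lambda I)^{-1}T\big)\le c\lambda^{-\theta}\quad\text{for all }\lambda>0, \tag{4}$$

with $c>0$ and $0<\theta\le1$. Their main result [10, Theorem 3.6] states that, for $\lambda=n^{-1/(1+\theta)}$ and any $0<\delta<1$,

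$$\mathcal E(\eta_{n,\lambda})-\mathcal E(\eta_0)\le\frac{C_0(\log\frac4\delta)^4}{\delta^2}\,n^{-\frac1{1+\theta}} \tag{5}$$

with confidence at least $1-\delta$, where $C_0$ depends on neither $n$ nor $\delta$.

The contribution of this paper is a simpler proof of (5). The two simplest earlier routes known to us are the exchangeability argument of Mourtada and Rosasco [8] for ridge regression and the resolvent calculation of Lian [6], which was written for different assumptions. Both divide the error into a bias part and a noise part, and treat each by operator estimates. We keep the error whole and derive everything we need about it from one scalar identity. Our argument is closest to Lian's, and Section 3 describes what it shares with his and what it removes.

Section 2 recalls the usual reformulation of (2). Section 3 contains the proof, followed by the comparison with earlier work. Section 4 concludes.

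## 2 The Regularization Model

### 2.1 Preliminaries

We use two textbook facts, both of which are also part of the setup in [10].

First, $L_K^{1/2}$ maps $\mathcal L^2$ onto $\mathcal H_K$, and $\|\beta\|_K=\min\{\|f\|:L_K^{1/2}f=\beta\}$; see [4, Chapter 4].

Second, $T$ is compact, self-adjoint and nonnegative. Hence $\mathcal L^2$ has an orthonormal basis $\{\varphi_k\}$ with $T\varphi_k=\tau_k\varphi_k$ and $\tau_k\ge0$. In this basis,

$$D(\lambda)=\sum_k\frac{\tau_k}{\tau_k+\lambda}.$$

### 2.2 The Formulation

Put $Z=L_K^{1/2}X$ and $Z_i=L_K^{1/2}X_i$. Write $\beta_0=L_K^{1/2}f_0$ with $\|f_0\|=\|\beta_0\|_K$, so that $Y_i=\langle f_0,Z_i\rangle+\epsilon_i$. By the first fact, $\beta_{n,\lambda}=L_K^{1/2}f_{n,\lambda}$, where $f_{n,\lambda}$ minimizes

$$\frac1n\sum_{i=1}^n\big(Y_i-\langle f,Z_i\rangle\big)^2+\lambda\|f\|^2,\qquad f\in\mathcal L^2 .$$

The operator $T$ and its empirical version $T_n$ are given by

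$$Tu=\mathbb E[\langle Z,u\rangle Z],\qquad T_nu=\frac1n\sum_{i=1}^n\langle Z_i,u\rangle Z_i .$$

The operator $T_n+\lambda I$ is onto, since it is positive definite on the span of $Z_1,\dots,Z_n$ and equals $\lambda I$ on the orthogonal complement.

Let $h=f_{n,\lambda}-f_0$. Then

$$\mathcal E(\eta_{n,\lambda})-\mathcal E(\eta_0)=\langle Th,h\rangle=\sum_k\tau_k\langle h,\varphi_k\rangle^2. \tag{6}$$

The derivative of the objective at $f_{n,\lambda}$ vanishes in every direction $u$. Since $Y_i-\langle f_{n,\lambda},Z_i\rangle=\epsilon_i-\langle h,Z_i\rangle$, this gives the normal equation

$$\langle h,(T_n+\lambda I)u\rangle=\frac1n\sum_{i=1}^n\epsilon_i\langle Z_i,u\rangle-\lambda\langle f_0,u\rangle,\qquad u\in\mathcal L^2. \tag{7}$$

## 3 The Analysis

We first bound the expected excess risk for an arbitrary $\lambda$. The symbol $\mathbb E_\epsilon$ denotes expectation over the noise, with $X_1,\dots,X_n$ held fixed.

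**Theorem 3.1.** *Assume (3). Let $n\ge1$, $\lambda>0$ and $M=\max\{\|f_0\|^2,\ \sigma^2/(2n\lambda)\}$. Then*

$$\mathbb E\big[\mathcal E(\eta_{n,\lambda})-\mathcal E(\eta_0)\big]\le2\lambda\|f_0\|^2+2(\sigma^2+\kappa^2M)\frac{D(\lambda)}n. \tag{8}$$

**Proof.** Fix $X_1,\dots,X_n$ and square (7). The $\epsilon_i$ are centered and uncorrelated, so for every $u\in\mathcal L^2$,

$$\mathbb E_\epsilon\langle h,(T_n+\lambda I)u\rangle^2=\lambda^2\langle f_0,u\rangle^2+\frac{\sigma^2}n\langle T_nu,u\rangle. \tag{9}$$

The right-hand side is at most $M\big(\lambda^2\|u\|^2+2\lambda\langle T_nu,u\rangle\big)\le M\|(T_n+\lambda I)u\|^2$. Since $T_n+\lambda I$ is onto,

$$\mathbb E_\epsilon\langle h,w\rangle^2\le M\|w\|^2\qquad\text{for every }w\in\mathcal L^2. \tag{10}$$

The inputs are fixed here, so $w$ may depend on them.

Next, $T_n\varphi_k$ is the average of $n$ independent copies of $\langle Z,\varphi_k\rangle Z$, whose mean is $T\varphi_k$. Therefore $\mathbb E\langle T_n\varphi_k,\varphi_k\rangle=\tau_k$ and, by (3),

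$$\mathbb E\|(T-T_n)\varphi_k\|^2\le\frac1n\mathbb E\big[\langle Z,\varphi_k\rangle^2\|Z\|^2\big]\le\frac{\kappa^2\tau_k}n. \tag{11}$$

Now write

$$(\tau_k+\lambda)\langle h,\varphi_k\rangle=\langle h,(T_n+\lambda I)\varphi_k\rangle+\langle h,(T-T_n)\varphi_k\rangle. \tag{12}$$

Apply (9) to the first term, and (10) and (11) to the second. With $(a+b)^2\le2a^2+2b^2$, we get

$$(\tau_k+\lambda)^2\,\mathbb E\langle h,\varphi_k\rangle^2\le2\lambda^2\langle f_0,\varphi_k\rangle^2+2(\sigma^2+\kappa^2M)\frac{\tau_k}n .$$

Dividing by $\tau_k+\lambda$, which is at least both $\tau_k$ and $\lambda$, gives

$$\tau_k\,\mathbb E\langle h,\varphi_k\rangle^2\le2\lambda\langle f_0,\varphi_k\rangle^2+\frac{2(\sigma^2+\kappa^2M)}n\cdot\frac{\tau_k}{\tau_k+\lambda}.$$

By (6), the sum of these inequalities over $k$ is (8). □

The theorem of Tong and Ng follows on substituting their choice of $\lambda$.

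**Theorem 3.2.** *Assume (3) and (4). Let $n\ge1$ and $\lambda=n^{-1/(1+\theta)}$. For any $0<\delta<1$, with confidence at least $1-\delta$,*

$$\mathcal E(\eta_{n,\lambda})-\mathcal E(\eta_0)\le\frac{C_0}\delta\,n^{-\frac1{1+\theta}},\qquad C_0=2(1+c\kappa^2)\|\beta_0\|_K^2+2c(1+\kappa^2)\sigma^2 .$$

*In particular, (5) holds.*

**Proof.** Since $n\lambda\ge1$, we have $M\le\|f_0\|^2+\sigma^2$. Since $1/n=\lambda^{1+\theta}$, condition (4) gives $D(\lambda)/n\le c\lambda$. The right-hand side of (8) is thus at most $C_0\lambda$, and Markov's inequality gives the stated bound. It implies (5) because $\delta<1$ and $\log(4/\delta)>1$. □

The constant obtained in [10] is $2a^2\|f_0\|^2+2a^6\sigma^2/\kappa^2$, where $a=1+2\kappa^2+2\kappa\sqrt c$. As $a^2\ge1+c\kappa^2$ and $a\ge1+\kappa^2$, our $C_0$ is no larger. The assumption in [10] that $\mathcal H_K$ is dense in $\mathcal L^2$ has not been used.

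We now compare the proof with the earlier ones.

*The proof of Tong and Ng* [10] shows that $T_n+\lambda I$ is comparable to $T+\lambda I$ with high probability. It uses Pinelis' inequality in the space of Hilbert–Schmidt operators, a second order operator decomposition of the kind introduced in [7], and the inequality $\|A^\gamma B^\gamma\|_{op}\le\|AB\|_{op}^\gamma$ for positive operators and $0<\gamma<1$. Our proof needs no such comparison. The fluctuation $(T-T_n)\varphi_k$ does not involve the noise, so (10) applies to it for every realization of the inputs.

*The proof of Mourtada and Rosasco* [8] already avoids concentration. It is written in $\mathbb R^d$, and they note that it extends to Hilbert spaces. In our notation, their Theorem 1 bounds the expected excess risk by

$$\Big(1+\frac{\kappa^2}{n\lambda}\Big)^2\lambda\|f_0\|^2+\Big(1+\frac{\kappa^2}{n\lambda}\Big)\frac{\sigma^2D(\lambda)}n .$$

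This also yields the factor $\delta^{-1}$, so we do not claim that improvement as new. Their bound can be sharper than (8), for instance when the noise is small. Their proof starts from a bias–variance decomposition. For each of the two parts, it adds an observation, applies the Sherman–Morrison identity, symmetrizes by exchangeability, and uses Jensen's inequality with the operator convexity of the inverse. None of these steps occurs above.

*The proof of Lian* [6, Theorem 1] is the closest to ours. It gives an $O_p$ rate for functional responses, under a regularity condition on the eigenvalues and the moment condition (14) below. That statement does not contain (5), although its proof can be adapted to (3). The idea of pairing a crude bound on the empirical resolvent with a second moment of $T-T_n$ appears there, and (12) is a scalar form of the resolvent identity he uses.

Lian expands the bias and the noise separately and estimates the four resulting terms one at a time. Two of them are converted through traces into Hilbert–Schmidt norms of operator products, such as

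$$T_n^{1/2}(T_n+\lambda I)^{-1}(T-T_n)(T+\lambda I)^{-1}T^{1/2}.$$

These are bounded by operator norm estimates for functions of $T_n$ and a double series over the entries of $T-T_n$. Our simplification is that the single identity (9) replaces all four estimates. The operator products never arise, and the norm estimates reduce to expanding the square $\|(T_n+\lambda I)u\|^2$.

Of the remaining ingredients, the variance computation (11) is standard; see [3, 7]. The optimality condition is also studied in eigencoordinates in [13], there with a truncation of the basis and matrix moment inequalities.

The result of [10] for polynomially decaying eigenvalues follows in the usual way. Its exponent is the minimax exponent found by Cai and Yuan [2].

**Theorem 3.3.** *Assume (3), and suppose that the positive eigenvalues of $T$, in decreasing order, satisfy $\tau_k\le c_1k^{-2r}$ with $c_1>0$ and $r>1/2$. Let $\lambda=n^{-2r/(2r+1)}$. For any $0<\delta<1$, with confidence at least $1-\delta$,*

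$$\mathcal E(\eta_{n,\lambda})-\mathcal E(\eta_0)\le\frac{C_1}\delta\,n^{-\frac{2r}{2r+1}},$$

*where $C_1$ depends on neither $n$ nor $\delta$.*

**Proof.** By monotonicity,

$$D(\lambda)\le\sum_{k\ge1}\frac{c_1}{c_1+\lambda k^{2r}}\le\lambda^{-\frac1{2r}}\int_0^\infty\frac{c_1\,ds}{c_1+s^{2r}} .$$

The integral is finite, so Theorem 3.2 applies with $\theta=1/(2r)$. □

Finally, we record how much of the assumptions was used. Condition (3) entered only in (11), through

$$\mathbb E\big[\langle Z,\varphi_k\rangle^2\|Z\|^2\big]\le\kappa^2\tau_k\quad\text{for all }k. \tag{13}$$

All three theorems therefore hold with (13) in place of (3). Condition (13) is the diagonal part of a condition familiar from stochastic approximation [1]. It also covers the assumption

$$\mathbb E\langle Z,\varphi_k\rangle^4\le c_2\tau_k^2\quad\text{for all }k \tag{14}$$

of [6], which follows from the fourth moment condition of [2] and holds for centered Gaussian $X$. Indeed, under (14) the Cauchy–Schwarz inequality gives

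$$\mathbb E\big[\langle Z,\varphi_k\rangle^2\|Z\|^2\big]=\sum_l\mathbb E\big[\langle Z,\varphi_k\rangle^2\langle Z,\varphi_l\rangle^2\big]\le c_2\operatorname{Tr}(T)\,\tau_k ,$$

and $\operatorname{Tr}(T)=\mathbb E\|Z\|^2$ is finite.

Independence within the sample entered only in (9) and (11). It is enough that the $X_i$ be pairwise independent copies of $X$ and that, given the inputs, the $\epsilon_i$ be centered and uncorrelated with variances at most $\sigma^2$. In that case (9) holds with $\le$ in place of equality, and the rest of the proof is unchanged.

## 4 Concluding Remarks

The learning rate of Tong and Ng follows from the normal equation and two second moment computations, (9) and (11). The same argument covers bounded and Gaussian predictors. It does rely on the model being correctly specified with $\beta_0\in\mathcal H_K$, and on the quadratic penalty in (2). We do not know whether an equally short proof exists for the general spectral regularization methods studied in [5].

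## References

[1] F. Bach and E. Moulines, Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$, *Advances in Neural Information Processing Systems*, 26, 773–781, 2013.

[2] T. T. Cai and M. Yuan, Minimax and adaptive prediction for functional linear regression, *J. Amer. Statist. Assoc.*, 107, 1201–1216, 2012.

[3] A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, *Found. Comput. Math.*, 7, 331–368, 2007.

[4] F. Cucker and D. X. Zhou, *Learning Theory: An Approximation Theory Viewpoint*, Cambridge University Press, 2007.

[5] N. Gupta, S. Sivananthan and B. K. Sriperumbudur, Optimal rates for functional linear regression with general regularization, arXiv:2406.10005, 2024.

[6] H. Lian, Minimax prediction for functional linear regression with functional responses in reproducing kernel Hilbert spaces, *J. Multivariate Anal.*, 140, 395–402, 2015. Our discussion refers to the version arXiv:1211.4080.

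[7] S. B. Lin, X. Guo and D. X. Zhou, Distributed learning with regularized least squares, *J. Mach. Learn. Res.*, 18(92), 1–31, 2017.

[8] J. Mourtada and L. Rosasco, An elementary analysis of ridge regression with random design, *Comptes Rendus Mathématique*, 360, 1055–1063, 2022. Theorem numbering follows arXiv:2203.08564.

[9] J. O. Ramsay and C. J. Dalzell, Some tools for functional data analysis, *J. Roy. Statist. Soc. Ser. B*, 53, 539–572, 1991.

[10] H. Tong and M. Ng, Analysis of regularized least squares for functional linear regression model, *J. Complexity*, 49, 85–94, 2018.

[11] M. Yuan and T. T. Cai, A reproducing kernel Hilbert space approach to functional linear regression, *Ann. Statist.*, 38, 3412–3444, 2010.

[12] T. Zhang, Learning bounds for kernel regression using effective data dimensionality, *Neural Computation*, 17, 2077–2098, 2005.

[13] Y. Zhang, J. Duchi and M. Wainwright, Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates, *J. Mach. Learn. Res.*, 16, 3299–3340, 2015.
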